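# Loss-Based Sample Reweighting Is Minimax Optimal for the Whole Loss Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sow et al. (2025) analyze minibatch SGD with momentum and loss-based sample weights on convex, $L$-smooth, interpolating losses. They bound the mean loss after $T$ steps by $O(LR^2/\sqrt T)$, where $R$ bounds the initial distance to a solution, plus two sums that depend on the trajectory. We give a single-pass reweighting method for which the expected average loss on the worst $\alpha$-fraction of the data is
$$O\Big(\frac{LR^2}{T^2}+\frac{LR^2}{\alpha bT}\Big)$$
for all $\alpha\in(0,1]$ at once. The batch size $b$ is arbitrary up to $T\exp(T^{1/8})$. The bound has no residual terms or logarithms, and it does not depend on the dimension or the size of the dataset. We prove that it is optimal up to an absolute constant for every $\alpha\ge 1/(bT)$. With uniform weights, every predetermined schedule of stepsizes and momenta incurs $\Omega(LR^2\min\{1,1/(\alpha T^2)\})$. Reweighting therefore gives a polynomial worst-case speedup on the tail while keeping the optimal rate for the mean.

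## 1 Introduction

Per-sample losses are available after every forward pass, so it is cheap to let them determine the weights used in the backward pass. Sow et al. (2025) do this in language model pretraining, where each sample is seen once. For weights at most $2/b$, their Theorem 2 states that
$$\mathbb E[f(\theta^T)-f(\theta^*)]\le\frac{8LR^2}{\sqrt{T+1}}+\frac2{T+1}\sum_{t<T}(\delta_t+\lambda_t\mu_t).\tag{1}$$
Here $f$ is the mean loss and $\lambda_t$ is a momentum parameter. The terms $\delta_t$ and $\mu_t$ correlate the weights with the losses and with their increments. Favoring large losses makes $\delta_t\le0$, but the size of $\delta_t$ and the sign of $\mu_t$ are left open.

For the mean loss, there is little that reweighting can add in the worst case. Uniform weights already attain the minimax rate $LR^2(1/T^2+1/(bT))$ (Woodworth and Srebro, 2021). However, the remaining error may be concentrated on a small part of the data. On the worst $\alpha$-fraction, their bound gives only
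$$O\Big(\frac{LR^2}{\alpha T^2}+\frac{LR^2}{\alpha bT}\Big).\tag{2}$$
This leads to the question studied here:

*How fast can the entire loss distribution be driven to zero when each sample is used once and its weight is computed from losses alone?*

Our contributions are as follows.

**An optimal rate at every quantile.** Theorem 1 removes the factor $1/\alpha$ from the first term of (2), for all $\alpha$ in one run. At $\alpha=1$ it replaces (1) by the optimal rate for the mean. It also gives a guarantee without interpolation.

**A dimension-free stochastic quasi-Newton analysis.** Our weights with ordinary Nesterov momentum lose one logarithm (Theorem 2). To remove it, we show that the curvature created by reweighting has small trace and changes slowly in Bregman divergence. It can therefore be learned from fresh minibatches.

**Lower bounds.** Theorem 3 shows that our rate is optimal. It also shows that the term $1/(\alpha T^2)$ is unavoidable for uniformly weighted SGD with any predetermined momentum schedule.

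## 2 Related work

**Stochastic methods under interpolation.** The proof of (1) follows the heavy-ball analysis of Sebbouh et al. (2021). Attia et al. (2025) and Schliserman and Koren (2026) obtain $\tilde O(1/T)$ last-iterate rates for SGD. Woodworth and Srebro (2021) obtain the optimal dependence on the batch size, and Novoselov et al. (2026) study intermittent communication. All of these results concern the mean loss.

**Reweighting and tail risk.** Kawaguchi and Lu (2020) and Das et al. (2024) analyze the selection of high-loss samples. Like Kawaguchi and Lu, and like Levy et al. (2020), we regard a reweighted gradient as an unbiased gradient of an expected batch objective. Levy et al. bound the excess tail risk of Lipschitz losses, with a sampling term of order $(\alpha bT)^{-1/2}$. Nesterov (2004, Section 2.3) minimizes a maximum of smooth convex functions at rate $1/T^2$, but each step needs the individual gradients of all the functions.

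**Learning curvature online.** Our second stage uses the accelerated extragradient scheme of Monteiro and Svaiter (2013), with the momentum damping of Carmon et al. (2022). Learning a Hessian model online within this scheme is due to Jiang and Mokhtari (2023), who use exact gradients and obtain a dimension-dependent improvement. Karmarkar et al. (2026) solve matrix games by charging failed steps to a dimension-free Frobenius potential, an idea we also use. In our setting the gradients are noisy, no sample is revisited, and the matrix being learned moves with the iterate.

## 3 Preliminaries: Single-Pass Reweighting & Goal

Samples $i$ are drawn from a distribution on a finite set and have losses $f_i:\mathbb R^d\to\mathbb R$. We are given $\theta^0$, $L$ and $R$, and $\theta^*$ is a point with $\|\theta^0-\theta^*\|\le R$.

**Assumption 1 (Convexity and smoothness).** Every $f_i$ is convex, nonnegative and $L$-smooth.

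**Assumption 2 (Interpolation).** $f_i(\theta^*)=0$ for all $i$.

These are the assumptions of Sow et al. applied to the loss gaps $f_i-\min f_i$, from which they also derive their optimal weights.

A *single-pass reweighting method* runs for at most $T$ rounds. In each round it picks a point $y$, observes the losses at $y$ of $b$ fresh independent samples, chooses weights $w_i\ge0$, and receives $\sum_iw_i\nabla f_i(y)$. The samples are then discarded. Its choices and its output are functions of its observations.

The average loss on the worst $\alpha$-fraction of the data, also called the conditional value-at-risk, is
$$\mathcal R_\alpha(\theta)=\int_0^\infty\min\Big\{1,\frac{\Pr_i(f_i(\theta)>s)}{\alpha}\Big\}\,ds.$$
Thus $\mathcal R_1$ is the mean loss, and at most an $\alpha$-fraction of the losses exceed $\mathcal R_\alpha$. Comparing integrands gives
$$\mathcal R_\alpha\le\max\{1,1/(\alpha n)\}\,\mathcal R_{1/n}.\tag{3}$$
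Our goal is to make all the $\mathcal R_\alpha$ small. We write $\lesssim$ for inequality up to an absolute constant.

## 4 Approach

### 4.1 Technical challenge: selective weights create curvature

Controlling $\mathcal R_{1/n}$ amounts to controlling the largest of $n$ random losses. Smoothing this maximum by an $\ell_p$ norm requires $p\approx\log n$ and multiplies the smoothness constant by about $p$. A standard accelerated method pays this factor in its error. Avoiding it requires information about the added curvature, and no such information can be stored with the samples.

### 4.2 Loss-based reweighting strategy

**Theorem 1.** *Let Assumption 1 hold, let $T\ge5$ and $1\le b\le T\exp(T^{1/8})$, and put $n=\max\{1,\lfloor b/T\rfloor\}$. Algorithm 2 is a single-pass reweighting method, and its output satisfies, for every $\alpha\in(0,1]$,*
$$\mathbb E\,\mathcal R_\alpha(\hat\theta)\lesssim\frac{LR^2}{T^2}+\frac{LR^2}{\alpha bT}+\max\Big\{1,\frac1{\alpha n}\Big\}\mathcal R_{1/n}(\theta^*).$$
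*Under Assumption 2 the last term is zero.*

*Proof.* See Appendix A.3.

Under interpolation, the theorem has three consequences. (i) The mean loss converges at the optimal rate. (ii) When $b\ge T$, even the worst $T/b$-fraction of the data has expected average loss $O(LR^2/T^2)$. (iii) Batches larger than $T$ no longer improve the rate for the mean, but they shrink this fraction in proportion to $1/b$.

**The weights.** Fix a group size $n\le b$ and a shift $\epsilon>0$. Put $p=3+\log n$ and $k=\lfloor b/n\rfloor$. Split the batch into $k$ groups of size $n$, giving weight zero to any remaining samples. For a sample $i$ in a group $S$, set
$$h_S=\Big(\sum_{j\in S}(f_j(y)+\epsilon)^p\Big)^{1/p},\qquad w_i=\frac1k\Big(1-\frac{\epsilon}{2h_S}\Big)\Big(\frac{f_i(y)+\epsilon}{h_S}\Big)^{p-1}.\tag{4}$$
We write $G(y)=\sum_iw_i\nabla f_i(y)$. Each call to $G$ is one round and uses a fresh batch.

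The total weight lies in $[1/2,e]$, so one may equivalently normalize the weights and rescale the gradient. A single weight can be of order $n/b$, which exceeds the cap $2/b$ in (1).

> **Algorithm 1: Reweighted SGD with momentum** (input $K,n,\epsilon$)
>
> Set $\eta=\min\{1/(7pL),\,k/(11LK)\}$ and $(x,z,A)=(\theta^0,\theta^0,0)$. Repeat $K$ times:
>
> 1. Let $a>0$ solve $a^2=\eta(A+a)$. Put $\bar A=A+a$, $y=(Ax+az)/\bar A$ and $g=G(y)$.
> 2. Set $(x,z,A)\leftarrow(y-\eta g,\ z-ag,\ \bar A)$.
>
> Return $x$.

**Learning the curvature.** The full method continues from Algorithm 1 with a stepsize of order $1/L$. It keeps a model $B$ of the added curvature and tests the model before each step. Let $\Pi$ be the Frobenius projection onto the symmetric positive semidefinite matrices of Frobenius norm at most $6pL$. The absolute constant $\Gamma\ge1$ is fixed in Appendix A.3.

> **Algorithm 2: Reweighted SGD with momentum and learned curvature**
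>
> Set $n=\max\{1,\lfloor b/T\rfloor\}$, $\epsilon=LR^2/T^2$ and $K=\lfloor T/5\rfloor$. Run Algorithm 1, and return its output if $b<T$.
>
> Otherwise keep its final state $(x,z,A)$, and set $\eta=1/(6\Gamma L)$, $r=R/(Tp^2)$ and $B=0$. Repeat $K$ times:
>
> 1. Compute $a,\bar A,y,g$ as in step 1 of Algorithm 1.
> 2. Take the largest $\gamma\in(0,1]$ for which $s=-\big((\gamma\eta)^{-1}I+B\big)^{-1}g$ satisfies $\|s\|\le r$. Let $\hat s$ be a unit vector with $s=\|s\|\hat s$.
> 3. Compute $g'=G(y+r\hat s)$ and $\rho=(g'-g)/r-B\hat s$.
> 4. If $\|\rho\|\le\Gamma L$, *accept*: put $\tilde x=y+s$ and set
> $$(x,z,A)\leftarrow\Big(\frac{(1-\gamma)Ax+\gamma\bar A\tilde x}{A+\gamma a},\ \ z-\gamma a\,G(\tilde x),\ \ A+\gamma a\Big).$$
> Otherwise *reject* and leave $(x,z,A)$ unchanged.
> 5. Set $B\leftarrow\Pi(B+\rho\hat s^\top)$.
>
> Call an iteration *full* if it was accepted with $\gamma=1$. If at least $K/2$ iterations were full, return $x$. Otherwise return the output of a new run of Algorithm 1.

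The method uses at most $5K\le T$ rounds. The rank of $B$ grows by at most two per iteration. By continuity, $\gamma<1$ implies $\|s\|=r$.

## 5 Analysis of Loss-Based Reweighting on the Loss Distribution

Momentum alone already reduces the factor $1/\alpha$ in the first term of (2) to a logarithm, at every batch size.

**Theorem 2 (Minibatch SGD with momentum).** *Let Assumption 1 hold, $1\le n\le b$ and $0<\epsilon\le LR^2/T^2$. The last iterate of Algorithm 1 with $K=T$ satisfies*
$$\mathbb E\,\mathcal R_{1/n}(x)\lesssim\frac{LR^2(1+\log n)}{T^2}+\frac{nLR^2}{bT}+\mathcal R_{1/n}(\theta^*).$$

*Proof.* See Appendix A.2.

For the lower bounds, a *uniform momentum method* has iterates $\theta^t=\theta^0+\sum_{j<t}c_{t,j}g_j$ and output $\theta^T$. Here $g_j$ is the average gradient of a fresh batch at $\theta^j$, and the real coefficients $c_{t,j}$ are fixed in advance. This class includes SGD, heavy ball and Nesterov momentum, with arbitrary schedules and iterate averaging.

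**Theorem 3 (Lower bounds).** *Let $b,T\ge1$ and $d\ge4T$. Each of the following holds for some quadratic losses satisfying Assumptions 1 and 2.*

*(i) For any given single-pass reweighting method and $\alpha\in(0,1]$,*
$$\mathbb E\,\mathcal R_\alpha(\hat\theta)\gtrsim LR^2\min\Big\{1,\ \frac1{T^2}+\frac1{\alpha bT}\Big\}.$$

*(ii) For any given uniform momentum method and $\alpha\le1/2$,*
$$\mathbb E\,\mathcal R_\alpha(\theta^T)\ge\frac{LR^2}4\min\Big\{1,\ \frac1{32\alpha T^2}\Big\}.$$

*Proof.* See Appendix A.4.

Part (i) matches Theorem 1 whenever $\alpha\ge1/(bT)$. For smaller $\alpha$, it shows that returning $\theta^0$ is optimal up to a constant. To see the separation in part (ii), take $b=T^3$, $\alpha=T^{-2}$ and $T$ large. Uniform momentum methods then have worst-case error $\Omega(LR^2)$, while reweighting achieves $O(LR^2/T^2)$.

## 6 Conclusion

For smooth convex interpolating losses, single-pass reweighting has minimax tail risk $\Theta(LR^2(T^{-2}+(\alpha bT)^{-1}))$ when $\alpha\ge1/(bT)$ and $b\le T\exp(T^{1/8})$. One run attains this rate at all these levels. For still larger batches, Theorem 2 leaves a logarithmic gap.

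Our guarantees concern the specific weights (4), and we have not optimized the constants. Without interpolation, they control the risk of the comparator only up to a multiplicative factor.

## Appendix A: Proofs

Write $D_\phi(\theta,\theta')=\phi(\theta)-\phi(\theta')-\langle\nabla\phi(\theta'),\theta-\theta'\rangle$. We use two standard consequences of Assumption 1 (Nesterov, 2004, Section 2.1):
$$\|\nabla f_i\|^2\le2Lf_i,\qquad\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le2L\,D_{f_i}(\theta,\theta').\tag{5}$$

### A.1 The reweighted objective

For a group $S$ of $n$ independent samples, regard $h_S$ in (4) as a function of $\theta$. Define
$$\psi(h)=h-\frac\epsilon2\log\frac h\epsilon,\qquad q_S=\psi(h_S),\qquad Q=\mathbb E_S\,q_S,\qquad\nu=\frac{11L}k.$$

**Lemma 1.** *The function $Q$ is convex and has the following properties.*

*(a) $\max\{\epsilon,\mathcal R_{1/n}/4\}\le Q\le e(\epsilon+\mathcal R_{1/n})$.*

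*(b) $\mathbb EG(y)=\nabla Q(y)$ and $\mathbb E\|G(y)-\nabla Q(y)\|^2\le\nu Q(y)$. Moreover, $Q(y)\le2Q(u)+6L\|y-u\|^2$ for all $y,u$.*

*(c) There are positive semidefinite matrices $H(\theta)$ with $\|H(\theta)\|_F\le6pL$ such that*
$$\Big\|\nabla Q(y+s)-\nabla Q(y)-\int_0^1H(y+ts)s\,dt\Big\|\le3L\|s\|.$$
*In particular, $Q$ is $7pL$-smooth.*

*Proof.* On $[\epsilon,\infty)$, $\psi$ is convex and increasing, and $\max\{\epsilon,h/2\}\le\psi(h)\le h$. The $\ell_p$ norm is convex and increasing on the positive orthant, so $Q$ is convex.

We have $\max_Sf_i\le h_S\le e(\epsilon+\max_Sf_i)$. For $P\in[0,1]$, the number $1-(1-P)^n$ lies between $\frac12\min\{1,nP\}$ and $\min\{1,nP\}$. Integrating tail probabilities gives $\frac12\mathcal R_{1/n}\le\mathbb E\max_Sf_i\le\mathcal R_{1/n}$, which proves (a).

Now fix $S$, drop its subscript, and put
$$\tau_i=\frac{f_i+\epsilon}h,\qquad\zeta_i=\tau_i^{p/2},\qquad\sigma_i=\tau_i^{p/2-1},\qquad c=1-\frac{\epsilon}{2h}\in[\tfrac12,1].$$
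Then $\|\zeta\|=1$. Hölder's inequality gives $\sum_i\tau_i^{p-1}\le n^{1/p}\le e$ and $\|\sigma\|\le e$. Let $U$ be the matrix with columns $\sigma_i\nabla f_i/\sqrt h$. By (5),
$$\|U\|_F^2\le2L\sum_i\tau_i^{p-1}\le2eL.\tag{6}$$
The chain rule gives
$$\nabla q=c\sum_i\tau_i^{p-1}\nabla f_i=c\sqrt h\,U\zeta.$$
So $G$ is an average of $k$ independent copies of $\nabla q$, and $\|\nabla q\|^2\le2eLh\le11Lq$. This proves the claims about $G$. By Jensen's inequality $\|\nabla Q\|^2\le11LQ$, so $\sqrt Q$ is $\frac12\sqrt{11L}$-Lipschitz. Squaring proves the rest of (b).

The Hessian of $\psi(\|\cdot\|_p)$ at the positive vector $(f_i+\epsilon)_i$ is $h^{-1}\operatorname{diag}(\sigma)\,W\operatorname{diag}(\sigma)$, where
$$W=c(p-1)(I-\zeta\zeta^\top)+(1-c)\zeta\zeta^\top,\qquad0\preceq W\preceq pI.$$
Put $H_S=UWU^\top$ and $H=\mathbb E_SH_S$. By (6), $\|H_S\|_F\le\operatorname{tr}H_S\le6pL$. The map $t\mapsto\nabla q(y+ts)$ is Lipschitz on $[0,1]$, and almost everywhere its derivative is
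$$H_S(y+ts)s+c\sum_i\tau_i^{p-1}\frac{d}{dt}\nabla f_i(y+ts).$$
The second term has norm at most $eL\|s\|$. Integrating and averaging over $S$ proves (c). ∎

The next lemma bounds the movement of $H$ by a Bregman divergence, a quantity whose sum along the accelerated trajectory we can control.

**Lemma 2.** *For all $\theta,\theta'$,*
$$\|H(\theta)-H(\theta')\|_F\lesssim L\Big(p^{3/2}\sqrt{D_Q(\theta,\theta')/\epsilon}+\frac1p\Big).$$

*Proof.* By Jensen's inequality it suffices to prove the bound for $H_S$ and $q=q_S$. Primes denote values at $\theta'$. Put $\delta=D_q(\theta,\theta')/\epsilon$. If $\delta>1$, the claim follows from $\|H_S\|_F\le6pL$, so assume $\delta\le1$.

Expanding the composition gives
$$D_q(\theta,\theta')=\frac\epsilon2\Big(\frac h{h'}-1-\log\frac h{h'}\Big)+c'h\Big(1-\sum_i\tau_i(\tau_i')^{p-1}\Big)+c'\sum_i(\tau_i')^{p-1}D_{f_i}(\theta,\theta').$$
For the first term use $v-1-\log v\ge(\sqrt v-1)^2$. For the second, the weighted AM–GM inequality gives
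$$\tau_i(\tau_i')^{p-1}=(\zeta_i\zeta_i')^{2/p}\big((\zeta_i')^2\big)^{1-2/p}\le\frac2p\zeta_i\zeta_i'+\Big(1-\frac2p\Big)(\zeta_i')^2,$$
so $1-\sum_i\tau_i(\tau_i')^{p-1}\ge\|\zeta-\zeta'\|^2/p$. For the third use (5).

All three terms are nonnegative. With $\Delta_i=\nabla f_i(\theta)-\nabla f_i(\theta')$, we obtain
$$\big(\sqrt{h/h'}-1\big)^2\le2\delta,\qquad\|\zeta-\zeta'\|^2\le2p\delta,\qquad\sum_i(\tau_i')^{p-1}\|\Delta_i\|^2\le4L\epsilon\delta.\tag{7}$$
In particular $h\le6h'$ and $|c-c'|=\frac{\epsilon}{2h}|1-h/h'|\lesssim\sqrt\delta$. Hence
$$\|W-W'\|_{\rm op}\lesssim p^{3/2}\sqrt\delta.\tag{8}$$

The $i$-th column of $U-U'$ is
$$(\sigma_i-\sigma_i')\frac{\nabla f_i(\theta)}{\sqrt h}+\sigma_i'\big(1-\sqrt{h/h'}\big)\frac{\nabla f_i(\theta)}{\sqrt h}+\sigma_i'\frac{\Delta_i}{\sqrt{h'}}.$$
We bound the three resulting matrices, using $\|\nabla f_i(\theta)\|^2\le2Lh$.

- Since $\sigma_i=\zeta_i^{1-2/p}$, we have $|\sigma_i-\sigma_i'|\le|\zeta_i-\zeta_i'|^{1-2/p}$. By Hölder's inequality,
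$$\|\sigma-\sigma'\|\le n^{1/p}\|\zeta-\zeta'\|^{1-2/p}\le e^3\big(\|\zeta-\zeta'\|+e^{-p}\big).$$
The last step follows by comparing $\|\zeta-\zeta'\|$ with $e^{-p}$. The first matrix thus has Frobenius norm $\lesssim\sqrt L(\sqrt{p\delta}+e^{-p})$.
- By (7) and $\|\sigma'\|\le e$, the second has Frobenius norm $\lesssim\sqrt{L\delta}$.
- The squared Frobenius norm of the third is $\sum_i(\tau_i')^{p-2}\|\Delta_i\|^2/h'$. By (7), the indices with $\tau_i'\ge e^{-2}$ contribute $\lesssim L\delta$. Since $\|\Delta_i\|^2\lesssim Lh'$, the others contribute $\lesssim Lne^{-2p}\le Le^{-p}$.

Therefore $\|U-U'\|_F\lesssim\sqrt L(\sqrt{p\delta}+e^{-p/2})$. Together with (6) and (8), this gives
$$\|UWU^\top-U'W'U'^\top\|_F\lesssim L\big(p^{3/2}\sqrt\delta+pe^{-p/2}\big).$$
Finally, $pe^{-p/2}\lesssim1/p$. ∎

Since $Q$ is $7pL$-smooth, Lemma 2 also gives
$$\|H(y+s)-H(y)\|_F\lesssim L\Big(p^2\sqrt{L/\epsilon}\,\|s\|+\frac1p\Big).\tag{9}$$

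### A.2 Minibatch SGD with momentum: proof of Theorem 2

Put $Q^*=Q(\theta^*)$ and define the nonnegative energy
$$\mathcal E=AQ(x)+\tfrac12\|z-\theta^*\|^2.$$
We first record two facts valid in both algorithms, where $\eta\le1/(6L)$. Apply Lemma 1(b) with $u=(Ax+a\theta^*)/\bar A$. Convexity and $a^2=\eta\bar A$ give
$$\bar AQ(y)\le2AQ(x)+2aQ^*+6L\eta\|z-\theta^*\|^2\le2(\mathcal E+aQ^*).\tag{10}$$
Also,
$$\sqrt{\bar A}-\sqrt A=\frac{a}{\sqrt{\bar A}+\sqrt A}\in[\sqrt\eta/2,\sqrt\eta].\tag{11}$$

Consider one step of Algorithm 1, condition on the past, and write $v=\nabla Q(y)$. A superscript $+$ denotes the updated state. Smoothness, Lemma 1(b) and convexity give
$$\begin{aligned}
\mathbb EQ(x^+)&\le Q(y)-\tfrac\eta2\|v\|^2+\tfrac\eta2\nu Q(y),\\
\mathbb E\tfrac12\|z^+-\theta^*\|^2&\le\tfrac12\|z-\theta^*\|^2-a\langle v,z-\theta^*\rangle+\tfrac{\eta\bar A}2\big(\|v\|^2+\nu Q(y)\big),\\
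\bar AQ(y)&\le AQ(x)+aQ^*+a\langle v,z-\theta^*\rangle.
\end{aligned}$$
Combining these with (10) and $\eta\nu\le1/K$, we get
$$\mathbb E\mathcal E^+\le\mathcal E+aQ^*+\eta\nu\bar AQ(y)\le(1+2/K)(\mathcal E+aQ^*).$$
The numbers $a$ and $A$ are deterministic here. By iteration and (11), the final state satisfies
$$\mathbb E\mathcal E\le e^2\big(R^2/2+AQ^*\big),\qquad\eta K^2/4\le A\le\eta K^2.\tag{12}$$
Dividing by $A$ yields
$$\mathbb EQ(x)\lesssim Q^*+LR^2\Big(\frac p{K^2}+\frac1{kK}\Big).\tag{13}$$
Lemma 1(a) and $k\ge b/(2n)$ complete the proof. ∎

### A.3 Learned curvature: proof of Theorem 1

If $b<T$, then $n=1$, and the theorem follows from (13), Lemma 1(a) and (3). Assume from now on that $b\ge T$. Then $k\ge T$ and $\nu\le11L/T$, and the first stage uses the stepsize $1/(7pL)$. Put $\beta=1+Q^*/\epsilon$.

Since $Lr^2=\epsilon/p^4$, Lemma 1(c) and (9) give an absolute constant $C_0$ such that
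$$\|\nabla Q(y+s)-\nabla Q(y)-H(y)s\|\le C_0L\|s\|\quad\text{whenever }\|s\|\le r.\tag{14}$$
In an iteration of the second stage, put
$$Z=\|g-\nabla Q(y)\|+\|g'-\nabla Q(y+r\hat s)\|.$$
Then (14) implies
$$\rho=(H(y)-B)\hat s+m,\qquad\|m\|\le C_0L+Z/r.\tag{15}$$

Index these iterations by $j=1,\dots,K$, with $x_j$ and $B_j$ denoting values at the start of iteration $j$. Define
$$X_j=\mathbf 1\{j\text{ accepted}\}\,\frac{L\|s_j\|^2+\gamma_jD_Q(x_j,\tilde x_j)}{\epsilon},\qquad X=\sum_jX_j,\qquad Y=\sum_j\frac{Z_j^2}{L^2r^2}.$$
We first bound the number of iterations that are not full in terms of $X$ and $Y$. We then bound $\mathbb EX$ and $\mathbb EY$.

**Step 1: counting the iterations that are not full.** This step holds on every sample path, and its implicit constants do not depend on $\Gamma$.

An accepted iteration with $\gamma_j<1$ has $\|s_j\|=r$ and hence $X_j\ge p^{-4}$. There are at most $p^4X$ such iterations.

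Put $H_j=H(y_j)$ and $P=\sum_{j<K}\|H_{j+1}-H_j\|_F$. The point $y$ changes only after an accepted iteration. If $j<l$ are consecutive accepted iterations, then $y_{j+1}=y_l$. If both are full, then also $x_l=\tilde x_j$. In that case apply (9), Lemma 2 and (9) again along
$$y_j\ \to\ \tilde x_j=x_l\ \to\ \tilde x_l\ \to\ y_l.$$
Using $p^2\sqrt{X_j}\le p^5X_j+1/p$, we find
$$\|H_{j+1}-H_j\|_F\lesssim L\big(p^2\sqrt{X_j}+p^2\sqrt{X_l}+1/p\big)\lesssim L\big(p^5X_j+p^5X_l+1/p\big).$$
At most $2p^4X+1$ other terms of $P$ are nonzero, and each is at most $12pL$. Hence
$$P\lesssim L\big(p+K/p+p^5X\big).\tag{16}$$

The projection $\Pi$ is nonexpansive and fixes $H_j$. Expanding the square and using (15),
$$\|B_{j+1}-H_j\|_F^2\le\|B_j-H_j\|_F^2-\|(H_j-B_j)\hat s_j\|^2+\|m_j\|^2.$$
Replacing $H_j$ by $H_{j+1}$ increases the left side by at most $24pL\|H_{j+1}-H_j\|_F$. Summing over $j$ gives
$$\sum_j\|(H_j-B_j)\hat s_j\|^2\le36p^2L^2+24pLP+\sum_j\|m_j\|^2.$$
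By (15) and (16), there is an absolute constant $C_1$ such that
$$\sum_j\|\rho_j\|^2\le C_1L^2\big(K+p^2+p^6X+Y\big).$$

Now fix $\Gamma=\max\{1,C_0,2\sqrt{C_1}\}$. Each rejection has $\|\rho_j\|>\Gamma L$, so
$$\#\{\text{iterations that are not full}\}\le\tfrac14\big(K+p^2+p^6X+Y\big)+p^4X.\tag{17}$$

**Step 2: the energy inequality.** Consider one iteration. All its queries lie within distance $r$ of $y$, and $6Lr^2\le\epsilon\le Q(y)$. By Lemma 1(b), each call to $G$ therefore has conditional variance at most $3\nu Q(y)$. In particular, $\mathbb EZ^2\le12\nu Q(y)$ given the past.

Suppose the iteration is accepted, and write $v=\nabla Q(\tilde x)$. By (15) and $\|s\|\le r$,
$$\|(H(y)-B)s\|\le(\Gamma+C_0)L\|s\|+Z.$$
Since $s/(\gamma\eta)=-g-Bs$, inequality (14) gives $\|v+s/(\gamma\eta)\|\le3\Gamma L\|s\|+2Z$. With $\eta=1/(6\Gamma L)$, this yields
$$\|\gamma\eta v+s\|^2\le\tfrac12\|s\|^2+8\eta^2Z^2.\tag{18}$$

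Convexity and the identity $A(\tilde x-x)+a(\tilde x-\theta^*)=\bar As+a(z-\theta^*)$ give
$$\begin{aligned}
A^+Q(x^+)-AQ(x)&\le\gamma\big(\bar AQ(\tilde x)-AQ(x)\big)\\
&\le\gamma\big(aQ^*-AD_Q(x,\tilde x)+\bar A\langle v,s\rangle+a\langle v,z-\theta^*\rangle\big).
\end{aligned}$$
The batch used in $G(\tilde x)$ is drawn after $\gamma$, $\tilde x$ and the decision to accept are fixed. Taking the expectation $\mathbb E'$ over this batch alone,
$$\mathbb E'\tfrac12\|z^+-\theta^*\|^2\le\tfrac12\|z-\theta^*\|^2-\gamma a\langle v,z-\theta^*\rangle+\tfrac12\gamma^2\eta\bar A\big(\|v\|^2+3\nu Q(y)\big).$$
Add the last two displays. The terms containing $\langle v,z-\theta^*\rangle$ cancel, and by (18),
$$\gamma\bar A\langle v,s\rangle+\tfrac12\gamma^2\eta\bar A\|v\|^2=\frac{\bar A}{2\eta}\big(\|\gamma\eta v+s\|^2-\|s\|^2\big)\le-AL\|s\|^2+4\eta\bar AZ^2.$$
Therefore
$$\mathbb E'\mathcal E^++A\epsilon X_j\le\mathcal E+aQ^*+\eta\bar A\big(4Z^2+\tfrac32\nu Q(y)\big).$$
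This also holds for a rejected iteration, where $\mathcal E^+=\mathcal E$ and $X_j=0$. Averaging over $g$ and $g'$ and using (10), we obtain
$$\mathbb E\big[\mathcal E^++A\epsilon X_j\mid\text{past}\big]\le(1+100\eta\nu)(\mathcal E+aQ^*).\tag{19}$$

**Step 3: summation.** We have $\eta\nu\lesssim1/T$. By (11) and (12), on every sample path of the second stage,
$$\frac{T^2}{pL}\lesssim A\le\bar A\lesssim\frac{T^2}L,\qquad a=\sqrt{\eta\bar A}\lesssim\frac TL.$$
By (12), the expected energy at the start of this stage is $\lesssim R^2+T^2Q^*/L=\beta R^2$. Iterating (19) shows that $\mathbb E\mathcal E\lesssim\beta R^2$ throughout the stage.

Summing (19) and using $A\epsilon\gtrsim R^2/p$ gives
$$\mathbb EX\lesssim p\beta.$$
By (10), $\mathbb EQ(y_j)\lesssim p\beta\epsilon$. Since $L^2r^2=L\epsilon/p^4$, it follows that
$$\mathbb EY\lesssim K\cdot\frac LT\cdot p\beta\epsilon\cdot\frac{p^4}{L\epsilon}\lesssim p^5\beta.$$
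Let $\mathcal F$ be the event that fewer than $K/2$ iterations are full. On $\mathcal F$, inequality (17) forces $p^2+p^6X+Y\gtrsim K$. By Markov's inequality,
$$\Pr(\mathcal F)\lesssim p^7\beta/T.$$

**Step 4: the output.** Outside $\mathcal F$, (11) shows that the final value of $A$ is at least $\eta K^2/16$. Hence
$$\mathbb E\big[Q(\hat\theta)\mathbf 1_{\mathcal F^c}\big]\le\frac{16\,\mathbb E\mathcal E}{\eta K^2}\lesssim\beta\epsilon.$$
On $\mathcal F$ the output comes from an independent run of Algorithm 1, so (13) gives
$$\mathbb E\big[Q(\hat\theta)\mathbf 1_{\mathcal F}\big]\lesssim\Pr(\mathcal F)(Q^*+p\epsilon)\lesssim Q^*+\frac{p^8}T\beta\epsilon.$$
The condition on $b$ implies $p\le3+T^{1/8}$, so $p^8\lesssim T$. Thus $\mathbb EQ(\hat\theta)\lesssim\epsilon+Q^*$, and Lemma 1(a) yields
$$\mathbb E\,\mathcal R_{1/n}(\hat\theta)\lesssim\frac{LR^2}{T^2}+\mathcal R_{1/n}(\theta^*).$$
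The theorem follows from (3) and $n\ge b/(2T)$. ∎

### A.4 Lower bounds: proof of Theorem 3

Take $\theta^0=0$. We use the chain quadratic of Nesterov (2004) and a rare-sample argument in the style of Srebro et al. (2010).

For orthonormal vectors $e_1,\dots,e_{2T}$, put
$$\theta^*=\frac R{\sqrt{2T}}\sum_je_j,\qquad u_j=\langle e_j,\theta^*-\theta\rangle,\qquad\varphi(\theta)=\frac L{16}\Big(u_1^2+\sum_{j<2T}(u_{j+1}-u_j)^2\Big).$$
The function $\varphi$ is convex and $L/2$-smooth, and it vanishes at $\theta^*$. By Cauchy–Schwarz,
$$u_j^2\le16j\varphi/L,\qquad\sum_ju_j^2\le64T^2\varphi/L.\tag{20}$$
If $\theta\perp e_j$ for all $j\ge t$, then $\varphi(\theta)$ and $\nabla\varphi(\theta)$ are determined by $\theta,e_1,\dots,e_t$, and $\nabla\varphi(\theta)\in\operatorname{span}(e_1,\dots,e_t)$.

**(i) Arbitrary weights.** First let every loss equal $\varphi$, so that the run is deterministic. Count the output as query $T+1$. Choose each $e_j$ orthogonal to the earlier basis vectors and to the first $\min\{j,T+1\}$ queries, which is possible because $d\ge4T$. By the preceding property, all replies are consistent with the final $\varphi$.

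At the output, $u_{T+1}^2=R^2/(2T)$. Then (20) gives
$$\mathcal R_\alpha(\hat\theta)=\varphi(\hat\theta)\ge\frac{LR^2}{64T^2}.$$

Next let $\pi=\min\{\alpha,1/(2bT)\}$ and fix a unit vector $e_1$. Consider two instances. In each, the loss is zero with probability $1-\pi$, and otherwise it is $f_\pm(\theta)=\frac L2(\langle e_1,\theta\rangle\mp R)^2$. Then $\mathcal R_\alpha=(\pi/\alpha)f_\pm$.

With probability at least $1/2$ only zero losses are drawn, and the output is then the same point in both instances. Since $\max\{f_+,f_-\}\ge LR^2/2$ everywhere, one of the instances has
$$\mathbb E\,\mathcal R_\alpha(\hat\theta)\ge\frac{LR^2}4\min\Big\{1,\frac1{2\alpha bT}\Big\}.$$
The larger of the two bounds proves (i).

**(ii) Uniform weights.** Fix the basis and put $\mu=L\min\{1,1/(32\alpha T^2)\}$. Let the loss be
$$f_1=\frac\mu2\sum_ju_j^2\ \text{ with probability }\alpha,\qquad f_2=\frac{\varphi-\alpha f_1}{1-\alpha}\ \text{ with probability }1-\alpha.$$
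By (20), $0\le f_2\le2\varphi$ as quadratic forms in $u$. Both losses therefore satisfy Assumptions 1 and 2, and the mean loss is $\varphi$.

Since $\nabla\varphi$ is affine, $\mathbb Eg_t=\nabla\varphi(\mathbb E\theta^t)$. By induction, $\mathbb E\theta^t\in\operatorname{span}(e_1,\dots,e_t)$. Finally $\mathcal R_\alpha\ge f_1$, so Jensen's inequality gives
$$\mathbb E\,\mathcal R_\alpha(\theta^T)\ge f_1(\mathbb E\theta^T)\ge\frac\mu2\cdot T\cdot\frac{R^2}{2T}=\frac{\mu R^2}4.\qquad∎$$
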